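\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\jj}{\mathrm{j}}

\title{Identifiability of additive shape invariant models\\ by elimination in the time domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron exposed to several stimuli produces overlapping responses, each delayed by an unknown latency. Zhang and Chen modeled such data by an additive shape invariant mixture, and used Fourier analysis to prove that its clusters, baselines, responses and latencies are identifiable. We give an elementary proof. Delaying one stimulus and subtracting shows that the difference between two candidate responses is periodic. That difference has bounded support, so it is zero. Counting then matches the clusters. If the intensities are known only at the onset times that a randomized design produces, Cramer's rule takes the place of the subtraction, and the original design condition is needed at just one frequency.
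\end{abstract}

\section{Introduction}

In many neuroscience experiments, a trial presents several stimuli separated by random delays while a large population of neurons is recorded \citep[see, e.g.,][]{steinmetz}. The responses to the stimuli overlap, their latencies vary from neuron to neuron, and their shapes vary between groups of neurons. \citet{zc} introduced the additive shape invariant mixture model to describe these three features together. Their main theoretical result, Proposition~2 of their paper, states that the firing intensities determine the model parameters up to relabeling and time shifts.

To our knowledge, theirs is the only existing proof. It takes Fourier transforms, inverts a design matrix at every nonzero frequency, and returns to the time domain through the uncertainty principle of \citet{benedicks} and Fourier inversion. Benedicks' theorem can be replaced there by the injectivity of the Fourier transform. Even after this economy, however, the argument rests on Fourier uniqueness and on a continuum of matrix inversions.

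In this paper, we prove the result from the fact that \emph{a periodic function with bounded support is zero}. The proof uses no transform, no matrix and no integral. We also show that the simplification does not depend on having every onset time available: under the original assumptions, a single determinant handles an arbitrary randomized design. Section~\ref{sec:single} treats one cluster, Section~\ref{sec:mixture} treats the mixture, and Section~\ref{sec:discussion} discusses the scope of the argument. Complete proofs are in the Supplementary Materials, where Sections~\ref{s:one} and~\ref{s:two} alone establish the result of \citet{zc}.

\section{Additive shape invariant model}\label{sec:single}

\subsection{Model}

We use the setting of \citet{zc} and keep their labels for assumptions and conclusions. There are $n$ subjects and $M$ stimuli, and each trial lasts for time $T$. Fix $T_0,V,W\in(0,T)$. Write $[n]\equiv\{1,\dots,n\}$ and $S^uf(t)\equiv f(t-u)$, and let
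\[
\mathcal F\equiv\{f\in L^2(\mathbb R): f(t)=0 \text{ for } t\notin(0,T_0)\}.
\]
Given the vector of stimulus \emph{onset times} $\bw\in[0,W]^M$, subject $i$ has intensity
\begin{equation}\label{eq:single}
\lambda_i(t,\bw)=a+\sum_{m\in[M]}S^{v_{i,m}+w_m}f_m(t),\qquad t\in[0,T].
\end{equation}
The unknowns are the \emph{baseline} $a\ge0$, the \emph{components} $f_m\in\mathcal F$ and the \emph{latencies} $v_{i,m}\in[0,V]$. Stars mark their true values.

\subsection{Identifiability}\label{sec:ident}

We say that a candidate parameter \emph{agrees} with the truth if
\begin{equation}\label{eq:agree}
\lambda_i(t,\bw)=\lambda_i^*(t,\bw)\qquad\text{for all } i\in[n],\ t\in[0,T]
\end{equation}
holds for every $\bw\in[0,W]^M$. A feature of the truth is \emph{identifiable} if all such candidates share it. This is the notion used by \citet{zc}, whose two identifiability proofs both start from this identity. Weaker forms of agreement are considered in Section~\ref{sec:design}.

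\begin{proposition}\label{prop:one}
In model~\eqref{eq:single}, assume that
\begin{enumerate}
\item[(A1)] $T\ge T_0+V+W$.
\end{enumerate}
Then every candidate that agrees with the truth has the following properties.
\begin{enumerate}
\item[(P1)] Each $f_m$ is a shift of $f_m^*$.
\item[(P2)] Unless $f_m^*=0$ almost everywhere, $v^*_{i,m}-v_{i,m}$ does not depend on $i$.
\item[(P3)] $a=a^*$.
\end{enumerate}
\end{proposition}

Assumption (A1) says that every response ends within the trial. \citet{zc} also place a condition on the distribution of the onset times. Put
\[
\bfeta(\xi,\bw)\equiv\big(e^{-\jj2\pi\xi w_m}\big)_{m\in[M]},
\qquad
G(\xi)\equiv\mathbb E\big[\,\overline{\bfeta(\xi,\bw)}\,\bfeta(\xi,\bw)^\top\big],
\]
where $\jj^2=-1$ and the expectation is over $\bw$. Their condition is
\begin{enumerate}
\item[(A2)] $G(\xi)$ is invertible for every real $\xi\ne0$.
\end{enumerate}
Proposition~\ref{prop:one} is their Proposition~1 with (A2) deleted. It is proved in Section~\ref{s:one} of the Supplementary Materials.

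\subsection{Connections with existing work}

Our tools come from three established lines of work. First, variation in event timing has long been used to separate overlapping evoked potentials \citep{hansen,jzhang,bardy}, and subtracting two recordings to cancel a shared response is standard practice in that field. Second, the fact about periodic functions is the simplest case of the linear independence of translates, which \citet{er} studied in much greater generality. \citet{zc} already use this simplest case to identify the latencies, after Fourier analysis has separated the components. Our observation is that it performs the separation as well. Third, the use of Cramer's rule over a ring of commuting operators is the classical determinant trick \citep[see, e.g.,][proof of Proposition~2.4]{am}. The proofs below do not rely on results from these sources.

\section{Additive shape invariant mixture model}\label{sec:mixture}

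\subsection{Model}

Each subject now carries a label $z_i\in[K]$. Cluster $k$ has its own baseline $a_k\ge0$ and components $\bff_k\equiv(f_{k,m})_{m\in[M]}\in\mathcal F^M$, and
\begin{equation}\label{eq:mixture}
\lambda_i(t,\bw)=a_{z_i}+\sum_{m\in[M]}S^{v_{i,m}+w_m}f_{z_i,m}(t),\qquad t\in[0,T].
\end{equation}
As in \citet[Supplementary Section~B]{zc}, the true clusters $\mathcal C_k^*\equiv\{i:z_i^*=k\}$ are non-empty by definition, since the parameters of an empty cluster would not enter~\eqref{eq:mixture}. We do not require this of a candidate.

\subsection{Identifiability}

The main result is as follows.

\begin{proposition}\label{prop:two}
In model~\eqref{eq:mixture}, assume (A1) and
\begin{enumerate}
\item[(A3)] whenever $k\ne k'$, there is an $m\in[M]$ for which no shift of $f^*_{k,m}$ equals $f^*_{k',m}$ almost everywhere.
\end{enumerate}
Then, for every candidate that agrees with the truth, there is a permutation $\sigma$ of $[K]$ with the following properties.
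\begin{enumerate}
\item[(P4)] $z_i=\sigma(z_i^*)$ for all $i$.
\item[(P5)] $a_{\sigma(k)}=a_k^*$ for all $k$.
\item[(P6)] Each $f_{\sigma(k),m}$ is a shift of $f^*_{k,m}$.
\item[(P7)] Unless $f^*_{k,m}=0$ almost everywhere, $v^*_{i,m}-v_{i,m}$ is constant over $i\in\mathcal C_k^*$.
\end{enumerate}
\end{proposition}

This is Proposition~2 of \citet{zc}, again with (A2) deleted. It requires no new analysis, because a single subject is an instance of model~\eqref{eq:single} whatever its label. The proof is in Section~\ref{s:two} of the Supplementary Materials.

\subsection{Identifiability under a randomized design}\label{sec:design}

An experiment reveals the intensities only at the onset vectors that its design can produce. One may therefore want the same conclusions when~\eqref{eq:agree} is known only almost surely. Some condition on the design is then unavoidable: if $w_1=w_2$ almost surely, the first two components can be exchanged. Assumption (A2) is more than enough.

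\begin{proposition}\label{prop:three}
Assume that $G(\xi_0)$ is invertible for one real $\xi_0$, as is the case under (A2). Then Propositions~\ref{prop:one} and~\ref{prop:two} remain true when~\eqref{eq:agree} is required only for $\bw$ in a set $\Omega\subseteq[0,W]^M$ of probability one.
\end{proposition}

Only one step of the proof changes; see Section~\ref{s:three} of the Supplementary Materials. The hypothesis is strictly weaker than (A2). For example, let $M=2$ and $w_1=0$, and let $w_2$ be uniform on $\{0,W\}$. Then $\det G(\xi)=\sin^2(\pi\xi W)$, so (A2) fails at $\xi=1/W$, while Proposition~\ref{prop:three} applies with $\xi_0=1/(2W)$.

\begin{remark}\label{rem:ae}
Following \citet{zc}, we have required~\eqref{eq:agree} at every $t$. All three propositions also hold if, for each $\bw$ concerned, it is required only at almost every $t$, with the components identified almost everywhere. The one proviso is that, for Proposition~\ref{prop:three} in the boundary case $T=T_0+V+W$, we then assume (A2) itself. This last case goes beyond the original statement and is the only place where we use Fourier series. Section~\ref{s:ae} of the Supplementary Materials gives the proof.
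\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the identifiability of additive shape invariant mixtures from the bounded support of the components. Three points about the argument deserve mention. First, Sections~\ref{s:one}--\ref{s:three} never use integrability, so the condition $f\in L^2(\mathbb R)$ can be dropped from Propositions~\ref{prop:one}--\ref{prop:three}. Second, Section~\ref{s:three} shows that any design satisfying (A2) contains $M$ onset vectors whose intensities already identify the model. Third, the argument concerns exact intensities and gives no bound on the amplification of noise. For the study of estimation error, the behavior of $G(\xi)$ across frequencies remains relevant.

\begin{thebibliography}{9}

\bibitem[Atiyah and Macdonald(1969)]{am}
M.~F. Atiyah and I.~G. Macdonald.
\emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.

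\bibitem[Bardy et~al.(2014)]{bardy}
F.~Bardy, B.~Van~Dun, H.~Dillon, and R.~Cowan.
Least-squares (LS) deconvolution of a series of overlapping cortical auditory evoked potentials: a simulation and experimental study.
\emph{Journal of Neural Engineering}, 11(4), 2014.

\bibitem[Benedicks(1985)]{benedicks}
M.~Benedicks.
On Fourier transforms of functions supported on sets of finite Lebesgue measure.
\emph{Journal of Mathematical Analysis and Applications}, 106:180--183, 1985.

\bibitem[Edgar and Rosenblatt(1979)]{er}
G.~A. Edgar and J.~M. Rosenblatt.
Difference equations over locally compact abelian groups.
\emph{Transactions of the American Mathematical Society}, 253:273--289, 1979.

\bibitem[Hansen(1983)]{hansen}
J.~C. Hansen.
Separation of overlapping waveforms having known temporal distributions.
\emph{Journal of Neuroscience Methods}, 9:127--139, 1983.

\bibitem[Steinmetz et~al.(2019)]{steinmetz}
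N.~A. Steinmetz, P.~Zatka-Haas, M.~Carandini, and K.~D. Harris.
Distributed coding of choice, action and engagement across the mouse brain.
\emph{Nature}, 576:266--273, 2019.

\bibitem[Zhang(1998)]{jzhang}
J.~Zhang.
Decomposing stimulus and response component waveforms in ERP.
\emph{Journal of Neuroscience Methods}, 80:49--63, 1998.

\bibitem[Zhang and Chen(2024)]{zc}
Z.~Zhang and S.~Chen.
Simultaneous clustering and estimation of additive shape invariant models for recurrent event data.
arXiv:2404.03160, 2024.

\end{thebibliography}

\appendix
\begin{center}
\Large Supplementary Materials
\end{center}

\section{Proof of Proposition~\ref{prop:one}}\label{s:one}

Fix a subject $i$ and put $g_m\equiv S^{v_{i,m}}f_m-S^{v^*_{i,m}}f_m^*$, which vanishes outside $(0,T_0+V)$. Identity~\eqref{eq:agree} reads
\begin{equation}\label{eq:const}
\sum_{m\in[M]}g_m(t-w_m)=a^*-a,\qquad t\in[0,T].
\end{equation}
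By (A1), each term on the left vanishes for $t\notin(0,T)$. Taking $t=0$ gives (P3), and therefore
\begin{equation}\label{eq:zero}
\sum_{m\in[M]}S^{w_m}g_m=0\qquad\text{on }\mathbb R.
\end{equation}

Now fix $m$. Write~\eqref{eq:zero} with $w_m=W$ and all other onsets zero, and subtract~\eqref{eq:zero} with $\bw=\mathbf 0$. What remains is $S^Wg_m=g_m$. Thus $g_m$ is periodic and has bounded support, so $g_m=0$.

Since $i$ was arbitrary, $f_m=S^{d_i}f_m^*$ for every $i$, where $d_i\equiv v^*_{i,m}-v_{i,m}$. This proves (P1). If $d_i\ne d_{i'}$ for two subjects, then $f_m^*$ has the nonzero period $d_i-d_{i'}$ and bounded support, so $f_m^*=0$. This proves (P2). \hfill$\square$

\section{Proof of Proposition~\ref{prop:two}}\label{s:two}

Call two tuples in $\mathcal F^M$ \emph{equivalent} if, for each $m$, their $m$-th entries are equal almost everywhere after a shift, which may depend on $m$. Assumption (A3) says that $\bff_1^*,\dots,\bff_K^*$ lie in $K$ different equivalence classes.

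Proposition~\ref{prop:one}, applied to subject $i$ alone, shows that $\bff_{z_i}$ is equivalent to $\bff^*_{z_i^*}$. No true cluster is empty, so each of the $K$ classes contains at least one of the $K$ tuples $\bff_1,\dots,\bff_K$, and hence exactly one. Let $\sigma(k)$ be the index of the one in the class of $\bff_k^*$. Then $\sigma$ is a permutation and $z_i=\sigma(z_i^*)$, which is (P4).

On the subjects in $\mathcal C_k^*$, the candidate and the truth are now two instances of model~\eqref{eq:single} that agree, with baselines and components $(a_{\sigma(k)},\bff_{\sigma(k)})$ and $(a_k^*,\bff_k^*)$. Statements (P3), (P1) and (P2) for this pair are (P5), (P6) and (P7). \hfill$\square$

\section{Proof of Proposition~\ref{prop:three}}\label{s:three}

Particular onset vectors were used only in the subtraction in Section~\ref{s:one}. It therefore suffices to show that every $g_m$ is zero when~\eqref{eq:zero} holds for all $\bw\in\Omega$.

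The vectors $\bfeta(\xi_0,\bw)$, $\bw\in\Omega$, span $\mathbb C^M$. Otherwise some $\mathbf x\neq\mathbf 0$ would satisfy $\bfeta(\xi_0,\bw)^\top\mathbf x=0$ almost surely, and then $G(\xi_0)\mathbf x=\mathbf 0$. Hence there are $\bw_1,\dots,\bw_M\in\Omega$, with $\bw_r=(w_{r,m})_{m\in[M]}$, such that
\begin{equation}\label{eq:det}
\det\big(e^{-\jj2\pi\xi_0w_{r,m}}\big)_{r,m\in[M]}\ne0.
\end{equation}

At these onset vectors, \eqref{eq:zero} is the system $A\mathbf g=\mathbf 0$, where $A\equiv(S^{w_{r,m}})_{r,m\in[M]}$ and $\mathbf g\equiv(g_m)_{m\in[M]}$. Shifts commute, so Cramer's identity $\operatorname{adj}(A)A=(\det A)I$ holds, and $(\det A)g_m=0$ for each $m$. Expanding the determinant by the rule $S^uS^{u'}=S^{u+u'}$ and collecting equal shifts gives a finite sum $\det A=\sum_uc_uS^u$. The numbers $e^{-\jj2\pi\xi_0u}$ multiply by the same rule, so the determinant in~\eqref{eq:det} is $\sum_uc_ue^{-\jj2\pi\xi_0u}$. Some $c_u$ is therefore nonzero, and Lemma~\ref{lem:translates} gives $g_m=0$. \hfill$\square$

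\section{Auxiliary lemma}

The following is a standard case of the linear independence of translates.

\begin{lemma}\label{lem:translates}
Let $g:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$. If $\sum_{q=1}^pc_qS^{u_q}g=0$, where $u_1<\dots<u_p$ and $c_1\ne0$, then $g=0$.
\end{lemma}

\begin{proof}
This is clear for $p=1$. For $p\ge2$, evaluating at $t+u_1$ gives
\[
c_1g(t)=-\sum_{q=2}^pc_q\,g\big(t-(u_q-u_1)\big).
\]
So if $g$ vanishes on $(-\infty,s]$, it vanishes on $(-\infty,s+u_2-u_1]$. Start at $s=0$ and iterate.
\end{proof}

\section{Proof of Remark~\ref{rem:ae}}\label{s:ae}

Lemma~\ref{lem:translates} remains true with equalities holding almost everywhere, since its proof then discards only countably many null sets. The same goes for the fact about periodic functions, which is a special case of the lemma. Thus only the evaluation of~\eqref{eq:const} at $t=0$ has to be replaced, and it suffices to prove $a=a^*$.

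If $\bw=\mathbf 0$ is available, as in Propositions~\ref{prop:one} and~\ref{prop:two}, the left side of~\eqref{eq:const} at that vector vanishes on $(T_0+V,T)$, an interval of length at least $W$. If $T>T_0+V+W$, it vanishes on $(T_0+V+W,T)$ for every $\bw$. In both cases $a=a^*$.

In the remaining case we assume (A2) and use the frequency-domain computation of \citet{zc}, restricted to $\xi=l/T$ with $l$ a nonzero integer. Let $b_m\equiv\int_0^Tg_m(t)e^{-\jj2\pi\xi t}\,\mathrm dt$, and integrate~\eqref{eq:const} against $e^{-\jj2\pi\xi t}$ over $[0,T]$. The constant contributes zero, so (A1) gives $\bfeta(\xi,\bw)^\top\mathbf b=0$ for $\bw\in\Omega$. Hence $G(\xi)\mathbf b=\mathbf 0$, and $\mathbf b=\mathbf 0$. This holds for all $l\ne0$, so the completeness of the trigonometric system in $L^2[0,T]$ makes each $g_m$ almost everywhere constant on $[0,T]$. The constant is zero because $g_m$ vanishes on $(T_0+V,T)$. Now~\eqref{eq:const} gives $a=a^*$. \hfill$\square$

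\end{document}
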